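# A SAMPLING VARIABLE METRIC ALGORITHM FOR LINEARLY CONSTRAINED NONLINEAR MINIMAX APPROXIMATION WITH MANY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A randomized method is given for minimizing the maximum of $m$ smooth nonconvex functions under linear inequalities. It starts from a strictly feasible point, solves only linear equations and needs no regularity. If the maximum is bounded below and the gradients are bounded and Lipschitz, it finds an $\varepsilon$-stationary point, with high probability, after $\tilde O(m\varepsilon^{-3/2}+m^{4/5}\varepsilon^{-2})$ evaluations of single functions and gradients. The earlier bound is $O(m\varepsilon^{-2})$. If derivatives of order $p$ are also available and Lipschitz, and $m\ge\varepsilon^{-6}$, the number of evaluations is $O(m\varepsilon^{-(p+2)/(p+1)})$. In high dimension no randomized method can improve this order.

## 1. INTRODUCTION

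We consider the problem

$$\min_{x\in L_n}F(x),\qquad F(x)=\max_{i\in K}f_i(x),\tag{1.1}$$

where $L_n=\{x\in R_n: c_j(x)=a_j^Tx-b_j\ge0,\ j\in L\}$. The sets $K$ and $L$ have $m$ and $l$ elements, $\|a_j\|=1$, and $g_i=\nabla f_i$. Vectors carry the Euclidean norm and derivatives the operator norm. We make two assumptions.

**(A1)** For an integer $p\ge1$, on $L_n$, we have $\|g_i\|\le1$, and both $g_i$ and $D^pf_i$ are Lipschitz with constant 1.

**(A2)** A point $x_0$ with $\sigma_0=\min_jc_j(x_0)>0$ is given, and $\Delta=F(x_0)-\inf_{L_n}F<\infty$. If $L$ is empty, $\sigma_0=\infty$.

The constant 1 is a matter of scaling. For $p=1$, (A1) holds after scaling whenever the $f_i$ are twice continuously differentiable and $L_n$ is bounded. A strictly feasible point exists as soon as the active normals at one feasible point are linearly independent. In general it is obtained by passing to the affine hull of $L_n$.

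A feasible point $x$ is called *$(\varepsilon,\delta)$-stationary* if there are $u_i\ge0$, $v_j\ge0$ with $\sum u_i=1$ and

$$\Big\|\sum_iu_ig_i(x)-\sum_jv_ja_j\Big\|\le\varepsilon,\qquad \sum_iu_i\big(F(x)-f_i(x)\big)+\sum_jv_jc_j(x)\le\delta .\tag{1.2}$$

It is *stationary* if $\varepsilon=\delta=0$, and *$\varepsilon$-stationary* if $\delta=\varepsilon$. The last notion agrees, up to a factor 2, with the usual criterion that the linearization of $F$ decreases by at most $\varepsilon$ over feasible steps of length at most 1 (see [5]). An *evaluation* returns the derivatives of orders $0,\dots,p$ of one function $f_i$ at one point.

Lukšan [10, Theorems 2.2–2.4] proved that, at a regular feasible point which is not stationary, a feasible descent direction can be obtained from linear equations alone. Regularity means linear independence of the active gradients in the equivalent nonlinear program. His theorems do not estimate the descent, and every iteration of his algorithm evaluates all $m$ functions.

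The best worst-case bounds known to me for (1.1) also evaluate all functions in every iteration. Linearization methods need $O(\varepsilon^{-2})$ iterations [5], [7]. Methods with models of degree $p$ need $O(\varepsilon^{-(p+1)/p})$ iterations, for closely related criteria [6], [12]. This amounts to $O(m\varepsilon^{-(p+1)/p})$ evaluations, and for $m=1$ the exponent is optimal [2].

Theorem 2.1 below retains the alternative of [10]: linear equations give either stationarity, now approximate, or a feasible descent direction, now for a smoothed form of $F$. It needs no regularity, quantifies the descent, and evaluates only a sample of the functions. For $\delta=\varepsilon$ it leads to the following numbers of evaluations. Here $\Delta,\sigma_0,l,p$ and the failure probability are fixed, and $\tilde O$ hides powers of $\log(m/\varepsilon)$.

| | Earlier bound | Algorithm 3.1 | Lower bound for large $n$ |
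|---|---|---|---|
| $p=1$, all $m$ | $O(m\varepsilon^{-2})$ | $\tilde O(m\varepsilon^{-3/2}+m^{4/5}\varepsilon^{-2})$ | $\Omega(m\varepsilon^{-3/2})$ |
| $p\ge1$, $m\ge\varepsilon^{-6}$ | $O(m\varepsilon^{-(p+1)/p})$ | $O(m\varepsilon^{-(p+2)/(p+1)})$ | $\Omega(m\varepsilon^{-(p+2)/(p+1)})$ |

The closest earlier work is that of Carmon, Jambulapati, Jin and Sidford [3], [4], who determined the dependence on $m$, up to logarithms, for *convex* functions. The idea of sampling from exponential weights of local models inside a small ball is theirs. Smoothing and barrier methods for (1.1) are surveyed in [11]. Multipliers are recovered from a barrier Newton equation as in [8]. The estimator uses control variates as in [9] and the median device of [13]. The lower bound uses the chain method of [2], [3] and, like [1], lets later coordinates switch off earlier terms. What is new is the nonconvex analysis with the metric (2.5), and the construction in Section 4.

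## 2. DETERMINATION OF THE DIRECTION VECTOR

Assume (A1). Fix $\varepsilon,\delta,\rho\in(0,1]$ and put

$$\tau=\frac{\delta}{1+\log m},\qquad\mu=\frac\delta{1+l},\qquad\vartheta=\frac{\rho^{p+1}}\tau,\qquad\kappa=e^\vartheta,$$
$$r=\frac{\min(\varepsilon,\tau,\mu/\varepsilon)}{20\kappa},\qquad\eta=\sqrt{\varepsilon r},\qquad h=\frac r{12\kappa}.\tag{2.1}$$

At strictly feasible points define

$$\Phi(x)=\tau\log\sum_ie^{f_i(x)/\tau}-\mu\sum_j\log c_j(x).$$

The algorithm never computes $\Phi$. Omitting the argument $x$, we have

$$\nabla\Phi=g-\mu\sum_j\frac{a_j}{c_j},\qquad g=\sum_iu_ig_i,\qquad u_i=\frac{e^{f_i/\tau}}{\sum_ke^{f_k/\tau}}.\tag{2.2}$$

Throughout this section $x$ is strictly feasible, and $\hat x$ is a feasible point with $\|x-\hat x\|\le\rho$. Let $q_i$ be the Taylor polynomial of degree $p$ of $f_i$ at $\hat x$, and let $\tilde g_i=\nabla q_i(x)$. By (A1),

$$|f_i-q_i|\le\frac{\vartheta\tau}2,\qquad\|g_i-\tilde g_i\|\le\rho^p,\qquad\|\tilde g_i\|\le2,\qquad\rho^{2p}\le\vartheta\tau\le\kappa\tau.\tag{2.3}$$

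Put $\pi_i=e^{q_i/\tau}/\sum_ke^{q_k/\tau}$, $w_i=e^{(f_i-q_i)/\tau}$ and $Z=\sum\pi_iw_i$. Then

$$u_i=\frac{\pi_iw_i}Z,\qquad\kappa^{-1/2}\le w_i,Z\le\kappa^{1/2},\qquad\frac{u_i}\kappa\le\pi_i\le\kappa u_i.\tag{2.4}$$

The metric is built from the polynomials alone. Let $\bar g=\sum\pi_i\tilde g_i$ and

$$G=\frac\varepsilon rI+\frac1\tau\Gamma+\mu\sum_j\frac{a_ja_j^T}{c_j^2},\qquad\Gamma=\sum_i\pi_i(\tilde g_i-\bar g)(\tilde g_i-\bar g)^T.\tag{2.5}$$

We write $\|s\|_G^2=s^TGs$ and $\|\gamma\|_*^2=\gamma^TG^{-1}\gamma$. By (2.1), the inequality $\|s\|_G\le t\eta$ implies

$$\|s\|\le tr,\qquad\frac{|a_j^Ts|}{c_j}\le\frac t{\sqrt{20}}\quad(j\in L).\tag{2.6}$$

**Lemma 2.1.** If $\|s\|_G\le\eta$, then $x+s$ is strictly feasible and

$$\Phi(x+s)\le\Phi(x)+\nabla\Phi^Ts+3\kappa\|s\|_G^2 .$$

*Proof.* Strict feasibility follows from (2.6). Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the barrier term exceeds its linearization by at most $\mu\sum(a_j^Ts/c_j)^2$.

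Let $d_i=f_i(x+s)-f_i(x)$ and $\bar d=\sum u_id_i$. Then $|d_i|\le r\le\tau/20$ and $|d_i-g_i^Ts|\le\|s\|^2/2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we bound the change in the first term of $\Phi$ by

$$\tau\log\sum u_ie^{d_i/\tau}\le\bar d+\frac1\tau\sum u_i(d_i-\bar d)^2\le g^Ts+\frac{\|s\|^2}2+\frac1\tau\sum u_i(d_i-\bar g^Ts)^2 .$$

Write $d_i-\bar g^Ts=(\tilde g_i-\bar g)^Ts+(g_i-\tilde g_i)^Ts+(d_i-g_i^Ts)$. By (2.3), (2.4) and $r^2\le\tau$, the last term of the display is at most

$$3\kappa\,s^T\Gamma s/\tau+(3\kappa+3/4)\|s\|^2 .$$

The assertion follows because $3\kappa+5/4\le20\kappa\le\varepsilon/r$. □

The gradient of $\Phi$ need not be small in the Euclidean norm at termination. The next lemma shows that a change of multipliers absorbs the difference.

**Lemma 2.2.** If $\|\nabla\Phi\|_*\le3\eta/2$, then $x$ is $(2\varepsilon,4\delta)$-stationary.

*Proof.* Let $s=-G^{-1}\nabla\Phi$, so that (2.6) holds with $t=3/2$. Define

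$$t_i=\frac{(\tilde g_i-\bar g)^Ts}\tau,\qquad\bar u_i=u_i+\pi_it_i,\qquad v_j=\frac\mu{c_j}\Big(1-\frac{a_j^Ts}{c_j}\Big).$$

We have $\sum\pi_it_i=0$ and $|t_i|\le6r/\tau\le1/\kappa$. Hence $\sum\bar u_i=1$, $0\le\bar u_i\le2u_i$ and $0\le v_j\le2\mu/c_j$. The equation $\nabla\Phi+Gs=0$ reads

$$\sum\bar u_ig_i-\sum v_ja_j=-\frac\varepsilon rs+\sum\pi_it_i(g_i-\tilde g_i).$$

The first term on the right has norm at most $3\varepsilon/2$. Since $\sum\pi_it_i^2\le\|s\|_G^2/\tau$, the Cauchy–Schwarz inequality and (2.3) bound the second by $\frac32\sqrt{\kappa\varepsilon r}\le\varepsilon/2$.

Finally, $F-f_i\le\tau\log(1/u_i)$ and $\sum u_i\log(1/u_i)\le\log m$. Therefore

$$\sum\bar u_i(F-f_i)+\sum v_jc_j\le2\tau\log m+2\mu l\le4\delta .\qquad\square$$

It remains to estimate $g$. Put

$$V=\vartheta^2\min\Big(1,\frac{n\tau\varepsilon}r\Big)+\rho^{2p},\qquad N=\Big\lceil\frac{1152\,\kappa^4V}{\varepsilon^2}\Big\rceil.\tag{2.7}$$

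Draw $N$ independent indices $i(1),\dots,i(N)$ from the distribution $\pi$, evaluate these functions and their gradients at $x$, and form

$$\hat g=\bar g+\frac{\sum_k\xi_{i(k)}}{\sum_kw_{i(k)}},\qquad\xi_i=w_i(g_i-\bar g)-(\tilde g_i-\bar g).\tag{2.8}$$

**Lemma 2.3.** With probability at least $3/4$ we have $\|\hat g-g\|_*\le\eta/6$.

*Proof.* Let $\mathbb E$ denote expectation and put $\zeta=g-\bar g$. By (2.4), $\mathbb E\xi_i=Z\zeta$. Thus

$$\hat g-g=\frac{\sum_k(\xi_{i(k)}-w_{i(k)}\zeta)}{\sum_kw_{i(k)}},$$

where the terms of the numerator are independent with mean zero, and the denominator is at least $N\kappa^{-1/2}$. Since $\|\zeta\|_*^2\le\kappa\,\mathbb E\|\xi_i\|_*^2$ and $w_i^2\le\kappa$,

$$\mathbb E\|\hat g-g\|_*^2\le\frac{4\kappa^3}N\,\mathbb E\|\xi_i\|_*^2 .$$

Now $\xi_i=(w_i-1)(\tilde g_i-\bar g)+w_i(g_i-\tilde g_i)$ and $|w_i-1|\le\vartheta\kappa^{1/2}/2$. Moreover, $\Gamma\preceq\tau G$, $G\succeq(\varepsilon/r)I$ and $\operatorname{tr}\Gamma\le4$ give

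$$\mathbb E\|\tilde g_i-\bar g\|_*^2=\operatorname{tr}(G^{-1}\Gamma)\le\min(n\tau,4r/\varepsilon).$$

Hence $\mathbb E\|\xi_i\|_*^2\le2\kappa Vr/\varepsilon$, and so $\mathbb E\|\hat g-g\|_*^2\le\eta^2/144$. Markov's inequality completes the proof. □

Form $\nu$ independent estimates (2.8). Select one that lies within $\eta/3$, in the norm $\|\cdot\|_*$, of more than half of them. If there is none, select the first. With the selected estimate $\hat g$ put

$$\gamma=\hat g-\mu\sum_j\frac{a_j}{c_j},\qquad s=-\frac{\eta}{12\kappa}\,\frac{G^{-1}\gamma}{\|\gamma\|_*}\quad\text{if }\|\gamma\|_*>\eta.\tag{2.9}$$

**Theorem 2.1.** Let (A1) hold, let $x$ be any strictly feasible point, and let $\hat x\in L_n$ satisfy $\|x-\hat x\|\le\rho$. With probability at least $1-e^{-\nu/8}$, one of the following cases occurs.

(a) $\|\gamma\|_*\le\eta$, and $x$ is $(2\varepsilon,4\delta)$-stationary.

(b) $\|\gamma\|_*>\eta$, the point $x+s$ is strictly feasible, $\|s\|\le h$, and

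$$\Phi(x+s)\le\Phi(x)-\varepsilon h/4 .$$

*Proof.* By Lemma 2.3 and Hoeffding's inequality, with probability at least $1-e^{-\nu/8}$ more than half of the estimates lie within $\eta/6$ of $g$. Each of these qualifies for selection, and every qualifying estimate lies within $\eta/3$ of one of them. Therefore $\|\gamma-\nabla\Phi\|_*\le\eta/2$.

If $\|\gamma\|_*\le\eta$, Lemma 2.2 gives (a). Otherwise put $\alpha=1/(12\kappa)$. Then $\|s\|_G=\alpha\eta$, so $\|s\|\le h$, and

$$\nabla\Phi^Ts\le-\alpha\eta\|\gamma\|_*+\alpha\eta^2/2\le-\alpha\eta^2/2 .$$

By Lemma 2.1 the point $x+s$ is strictly feasible, and $\Phi$ decreases by at least $\alpha\eta^2/2-3\kappa\alpha^2\eta^2=\varepsilon h/4$. □

## 3. DESCRIPTION OF THE ALGORITHM

Theorem 2.1 gives a decrease of at least $\varepsilon/4$ per unit of length travelled. The polynomials $q_i$ have to be renewed only after a distance $\rho$, and $\rho^{p+1}$ may be as large as the tolerance $\delta$. This is the source of the saving. Let $\beta\in(0,1)$ be the admissible probability of failure.

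**Algorithm 3.1.**

*Step 1:* Compute the numbers (2.1) and (2.7). Set $x:=x_0$ and $k:=0$.

*Step 2:* (Restart.) Set $\hat x:=x$. Evaluate all $m$ functions at $\hat x$ and store the polynomials $q_i$.

*Step 3:* (Metric.) Compute $\pi_i$, $\tilde g_i$ and $G$ at $x$ from the stored polynomials, and factorize $G$.

*Step 4:* (Sampling.) Set $\nu:=\lceil8\log(2(k+1)^2/\beta)\rceil$. Form $\nu$ estimates (2.8) and compute $\gamma$ by (2.9).

*Step 5:* If $\|\gamma\|_*\le\eta$, return $x$.

*Step 6:* Compute $s$ by (2.9). Set $x:=x+s$ and $k:=k+1$. If $\|x-\hat x\|>\rho$, go to Step 2. Otherwise go to Step 3.

Let $x_k$ be the point reached after $k$ steps, and put

$$D_0=\delta\Big(1+\log\Big(1+\frac{8\delta}{\varepsilon\sigma_0}\Big)\Big),\qquad D=\Delta+D_0,\qquad k^*=\frac{96\,\kappa D}{\varepsilon r}.$$

**Theorem 3.1.** Let (A1) and (A2) hold. All points $x_k$ are strictly feasible. With probability at least $1-\beta$ they satisfy

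$$F(x_k)\le F(x_0)+D_0-\varepsilon kh/8,\tag{3.1}$$

the algorithm returns a $(2\varepsilon,4\delta)$-stationary point after at most $k^*$ steps, and the number of evaluations is at most

$$m\Big(1+\frac{8D}{\varepsilon\rho}\Big)+(k^*+1)\,N\,\Big\lceil8\log\frac{2(k^*+1)^2}\beta\Big\rceil.\tag{3.2}$$

*Proof.* Every step has $\|s\|_G\le\eta$, so Lemma 2.1 gives strict feasibility. Conditionally on the past, the conclusion of Theorem 2.1 fails in iteration $k$ with probability at most $\beta/(2(k+1)^2)$. These numbers have sum less than $\beta$. Suppose that no failure occurs.

Put $t=kh$. Then $\Phi(x_k)\le\Phi(x_0)-\varepsilon t/4$ and $c_j(x_k)\le c_j(x_0)+t$. The first term of $\Phi$ lies between $F$ and $F+\delta$. Hence

$$F(x_k)\le F(x_0)+\delta+\delta\log(1+t/\sigma_0)-\varepsilon t/4 .$$

With $t_0=8\delta/\varepsilon$ we have $\log(1+t/\sigma_0)\le\log(1+t_0/\sigma_0)+t/t_0$, which gives (3.1).

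It follows that $t\le8D/\varepsilon$, that is, $k\le k^*$. The returned point is covered by Theorem 2.1(a). Consecutive restart points are more than $\rho$ apart and the whole path has length at most $8D/\varepsilon$. This gives the first term of (3.2). The second term counts Step 4. □

**Corollary 3.1.** Let (A1) and (A2) hold, and let $\delta=\varepsilon\le1/2$ and $l\le1/\varepsilon$. With constants depending only on $\Delta,\sigma_0,p,\beta$, the bound (3.2) is

(a) $\tilde O(m\varepsilon^{-3/2}+m^{4/5}\varepsilon^{-2})$, if $p=1$ and $\rho=\min(\tau^{1/2},\varepsilon m^{1/5})$;

(b) $\tilde O\big(m\varepsilon^{-(p+2)/(p+1)}+\min(n,1/\varepsilon)\,\varepsilon^{-3}\big)$, if $\rho=\tau^{1/(p+1)}$;

(c) $O(m\varepsilon^{-(p+2)/(p+1)})$, if $\rho=(\delta/12)^{1/(p+1)}$ and $m\ge\varepsilon^{-6}$.

*Proof.* Here $D=O(1)$ and $r\ge\tau/(40\kappa)$, so $k^*=\tilde O(\kappa^2\varepsilon^{-2})$.

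In (a) we have $\kappa\le e$ and $V\le\rho^4/\tau^2+\rho^2=\tilde O(m^{4/5}\varepsilon^2)$. Hence $N=\tilde O(m^{4/5})$. Also

$$m/(\varepsilon\rho)\le m\varepsilon^{-1}\tau^{-1/2}+m^{4/5}\varepsilon^{-2}.$$

In (b) we have $\vartheta=1$ and $V=O(\min(1,n\varepsilon))$. Hence $N=O(\min(n,1/\varepsilon)/\varepsilon)$.

In (c) the first term of (3.2) has the stated order. Since $\vartheta=(1+\log m)/12$, we have $\kappa^6=(em)^{1/2}$, and the second term is $\tilde O(m^{1/2}\varepsilon^{-4})$. Write $m=t\varepsilon^{-6}$ with $t\ge1$. The ratio of the second term to $m\varepsilon^{-(p+2)/(p+1)}$ is then at most a constant times $t^{-1/2}\varepsilon^{1/(p+1)}$ times a power of $\log(t/\varepsilon)$. This is bounded. □

Running the algorithm with $\varepsilon/4$ gives an $\varepsilon$-stationary point, and hence the upper bounds in Section 1. We next recover the strict decrease of $F$ obtained in [10], without regularity.

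**Corollary 3.2.** Let (A1) and (A2) hold, and let $x$ be a feasible point that is not stationary. Start the algorithm at $x+\varepsilon^2(x_0-x)$ with $\delta=\varepsilon^2$. For every sufficiently small $\varepsilon$, with probability at least $1-\beta$, it returns a feasible point $y$ with $F(y)<F(x)$.

*Proof.* A limit of points satisfying (1.2) with tolerances tending to zero is stationary. Indeed, the $u_i$ converge along a subsequence, the multipliers of functions and constraints inactive at the limit tend to zero, and the cone generated by the active $a_j$ is closed.

Hence there is $t_1>0$ such that, for small $\varepsilon$, no point within distance $2t_1$ of $x$ is $(2\varepsilon,4\varepsilon^2)$-stationary. So $kh\ge t_1$ at termination. The slacks at the starting point are at least $\varepsilon^2\sigma_0$, and (3.1) gives

$$F(y)\le F(x)+O(\varepsilon^2\log(1/\varepsilon))-\varepsilon t_1/8<F(x).\qquad\square$$

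## 4. COMPARISON WITH ARBITRARY METHODS

We now show that the first term of (3.2), with $\rho$ of order $\delta^{1/(p+1)}$, cannot be reduced. In this section $L$ is empty, and $C$ denotes constants depending only on $p$.

Fix a nondecreasing function $S\in C^\infty(R)$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Put

$$P(z)=S\Big(\frac{z-1}5\Big),\qquad B(z)=S\Big(\frac{z+2}5\Big),\qquad U(z)=2S\Big(\frac{z-2}3\Big),$$

and define the positive constants

$$\omega_1=\min_{[2,5]}P',\qquad\omega_2=\frac13\min_{[1/3,2/3]}S'\cdot\min_{[-1,2]}B',\qquad\theta=\frac{\max U'}{\min_{[-1,2]}B'},$$
$$\lambda=\min\Big(1,\frac{\omega_1}{10+4\theta},\frac{\omega_2}8\Big).$$

Let $T\ge1$ be an integer and let $W\ge1$. Choose distinct coordinates $j_1,\dots,j_T$ of $R_n$ and indices $i_0,\dots,i_{T-1}\in K$. For $y\in R_n$ write $z_t=y_{j_t}$, and let $z_0=5$. Define

$$A_t=U(z_t)-B(z_{t+1})-\sum_{s=t+1}^TU(z_s)\qquad(0\le t<T),$$
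$$\psi_i(y)=-\sum_{t=1}^TP(z_t)+W\sum_{t:\,i_t=i}S(A_t/3).$$

We call $S(A_t/3)$ the $t$-th *wall*. Wherever $A_t\le0$, in particular if $z_t\le2$, it vanishes with all its derivatives. Finally, let $R=C_1(\sqrt T+W)$, where $C_1\ge1$ is fixed in Lemma 4.2, and put

$$\varphi_i(y)=\big(1-S(\|y\|/R-1)\big)\psi_i(y)+Q(y),\qquad Q(y)=\lambda R^2\Big(\sqrt{1+\|y\|^2/R^2}-1\Big).$$

**Lemma 4.1.** With constants independent of $C_1$,

$$\|\nabla(\varphi_i-Q)\|\le C(\sqrt T+W),\qquad\|\nabla Q\|\le R,\qquad\|D^k\varphi_i\|\le CW\quad(2\le k\le p+1).$$

Moreover, $\varphi_i\ge-T$ and $\varphi_i(0)\le W$.

*Proof.* The function $U$ is nonnegative with bounded second derivative, so $(U')^2\le CU$. If $A_t>0$, then $\sum_{s>t}U(z_s)<2$, and hence $\|\nabla A_t\|\le C$. The higher derivatives of $A_t$ are diagonal tensors with bounded entries, so their norms are bounded too.

Since $|S^{(k)}(a)|\le C\max(a,0)$ for $0\le k\le p+1$, the $t$-th wall and its derivatives up to order $p+1$ are bounded by $C\max(A_t,0)$. If $t$ is the first index with $A_t>0$, then

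$$\sum_s\max(A_s,0)\le\sum_{s\ge t}U(z_s)\le4 .$$

Therefore $|\psi_i|\le T+CW$, $\|\nabla\psi_i\|\le C(\sqrt T+W)$, and $\|D^k\psi_i\|\le CW$ for $2\le k\le p+1$.

The $k$-th derivatives of the cutoff factor and of $Q$ are bounded by $CR^{-k}$ and $CR^{2-k}$ respectively. The product rule and $R\ge\sqrt T+W$ give the stated estimates. The remaining assertions are immediate, since only the wall $t=0$ is nonzero at $y=0$. □

**Lemma 4.2.** There are constants $C_1\ge1$ and $\omega_0>0$ with the following property. If $\|y\|\ge R$ or $z_T<2$, then for all $u_i\ge0$ with $\sum u_i=1$,

$$\Big\|\sum u_i\nabla\varphi_i(y)\Big\|\ge\omega_0\qquad\text{or}\qquad\sum u_i\big(\max_k\varphi_k(y)-\varphi_i(y)\big)\ge\omega_0W .$$

*Proof.* If $\|y\|\ge R$, then $\|\nabla Q\|\ge\lambda R/\sqrt2$. By Lemma 4.1 the norm on the left is at least 1 when $C_1$ is large.

Let $\|y\|<R$. Then $\varphi_i=\psi_i+Q$ near $y$, and $\nabla Q=\lambda'y$ with $\lambda/\sqrt2\le\lambda'\le\lambda$. Let $k$ be the last index with $z_k\ge2$, so that $0\le k<T$ and $z_{k+1}<2$. The walls with $t>k$ have zero gradient. Consequently $\partial\psi_i/\partial z_{k+1}\le0$ for every $i$. There are three cases.

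(a) $z_{k+1}<-1$. Then $\partial\varphi_i/\partial z_{k+1}\le-\lambda/\sqrt2$ for every $i$.

(b) $z_{k+1}\ge-1$ and $z_k<5$, so that $k\ge1$. Consider the direction that raises $z_k$ at rate 1 and $z_{k+1}$ at rate $\theta$. No wall has a positive derivative in this direction. For $t<k$ this follows from monotonicity, and for $t=k$ from the choice of $\theta$. The derivative of each $\varphi_i$ is therefore at most
$$-\omega_1+\lambda(5+2\theta)\le-\omega_1/2 .$$

(c) $z_{k+1}\ge-1$ and $z_k\ge5$. Then $U(z_k)=2$, so $A_t\le0$ for $t<k$, while $1\le A_k\le2$. Only the $k$-th wall is nonzero, and $\varphi_{i_k}$ exceeds every other function by at least $WS(1/3)$. If $u_{i_k}<1/2$, the second inequality holds with the constant $S(1/3)/2$. If $u_{i_k}\ge1/2$, then
$$\sum u_i\,\partial\varphi_i/\partial z_{k+1}\le-\omega_2W/2+2\lambda\le-\omega_2/4 .$$

Taking for $\omega_0$ the least of the constants obtained proves the lemma. □

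**Lemma 4.3.** Let $(j_1,\dots,j_T)$ be a uniformly random tuple of distinct coordinates. Let the $i_t$ be uniform on $K$, independent of each other and of this tuple. If $n$ is large enough in terms of $m,T,R$, then any method making at most $mT/16$ evaluations of the $\varphi_i$ returns a point with $\|y\|<R$ and $z_T\ge2$ with probability less than $1/2$. This holds even if evaluations return all derivatives.

*Proof.* Fix the random seed of the method. We run it against a simulated oracle that has a level $k$, initially 0. At level $k<T$ the oracle answers from the functions obtained by deleting the walls $t>k$ and all terms $P(z_s)$, $U(z_s)$ with $s>k$. After a query to the index $i_k$ the level rises by one. At level $T$ the oracle answers truthfully. Thus, until level $k$ is left, the answers do not involve $j_s$ for $s>k$.

Call a query or output $y$ at level $k$ *lucky* if $\|y\|\le2R$ and $y_{j_s}>1/2$ for some $s>k$. Near a point that is not lucky, the simulated and true functions coincide. The two runs therefore agree up to the first lucky point.

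A point with $\|y\|\le2R$ has at most $16R^2$ coordinates exceeding $1/2$. Given the past, each $j_s$ with $s>k$ is uniform among the $n-k$ remaining coordinates. So the simulated run contains a lucky point with probability at most

$$\Big(\frac{mT}{16}+1\Big)\frac{16R^2T}{n-T},$$

which is at most $1/12$ for large $n$.

When level $k$ is entered, $i_k$ is uniform and independent of the past. The answers to queries with $i\ne i_k$ do not involve the $k$-th wall. Hence level $k$ is left within $m/4$ queries with probability at most $1/4$. If level $T$ is reached within $mT/16$ queries, at least $3T/4$ levels must be left this quickly. By Markov's inequality this has probability at most $1/3$.

With probability at least $7/12$, then, no point is lucky and the final level is less than $T$. The output in that case satisfies $\|y\|>2R$ or $z_T\le1/2$. □

**Theorem 4.1.** For every $p\ge1$ there are constants $c,C>0$ with the following property. Let $m\ge1$, $\varepsilon>0$, $\Delta\le1$ and $C\varepsilon^{(p+1)/p}\le\delta\le c\Delta$, and let $n$ be sufficiently large. Consider any randomized method that makes at most

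$$c\,\frac{m\Delta}{\varepsilon\,\delta^{1/(p+1)}}$$

evaluations. There is an unconstrained problem (1.1) satisfying (A1) and $F(0)-\inf F\le\Delta$ on which this method returns an $(\varepsilon,\delta)$-stationary point with probability less than $1/2$.

*Proof.* For a large constant $C_2$ put

$$\rho=(C_2\delta)^{1/(p+1)},\qquad W=\frac\delta{\varepsilon\rho},\qquad T=\Big\lfloor\frac{\omega_0\Delta}{4\varepsilon\rho}\Big\rfloor,\qquad f_i(x)=\frac{2\varepsilon\rho}{\omega_0}\,\varphi_i(x/\rho).$$

With suitable $c$ and $C$, the restrictions on $\delta$ give $\rho\le1$, $W\ge1$ and $\varepsilon\rho\le\delta\le\omega_0\Delta/4$. In particular $T\ge1$.

By Lemma 4.1, for $2\le k\le p+1$,

$$\|D^kf_i\|\le C\delta/\rho^k\le C/C_2 .$$

Since $\varepsilon/\rho\le\delta/\rho^2\le1/C_2$, we also have

$$\|g_i\|\le C\varepsilon(\sqrt T+W)\le C\big(\sqrt{\varepsilon/\rho}+\delta/\rho\big)\le C/\sqrt{C_2}.$$

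The constants in these two estimates do not depend on $C_2$, so (A1) holds when $C_2$ is large. Further,

$$F(0)-\inf F\le\frac2{\omega_0}(\varepsilon\rho T+\delta)\le\Delta .$$

By Lemma 4.2, an $(\varepsilon,\delta)$-stationary point $x$ must have $\|y\|<R$ and $z_T\ge2$ for $y=x/\rho$. For small $c$ the permitted number of evaluations is at most $mT/16$. Lemma 4.3 then bounds the probability of success, averaged over the $i_t$ and $j_t$, by less than $1/2$. The same bound holds for some fixed choice of them. □

For $\delta=\varepsilon$, Theorem 4.1 gives the lower bounds in Section 1. Together with Corollary 3.1(c), it shows that the optimal dimension-free number of evaluations is of exact order $m\varepsilon^{-(p+2)/(p+1)}$ when $m\ge\varepsilon^{-6}$. Up to logarithms, this order is already attained for $m\ge\varepsilon^{-3}$, and for $m\ge\varepsilon^{-5/2}$ when $p=1$. For $p=1$ and $\delta$ of order $\varepsilon^2$, the theorem gives $\Omega(m\varepsilon^{-2})$. So the saving is impossible under that stricter criterion.

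The optimal order for smaller $m$, or for fixed $n$, is not determined here. The saving concerns evaluations, which are also the measure of efficiency in [10]. Step 3 still performs arithmetic on all $m$ stored polynomials. The constants have not been optimized, and no numerical tests have been made.

## REFERENCES

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth: Lower bounds for non-convex stochastic optimization. Math. Programming *199* (2023), 165–214.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford: Lower bounds for finding stationary points I. Math. Programming *184* (2020), 71–120.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford: Thinking inside the ball: near-optimal minimization of the maximal loss. Proc. COLT 2021; arXiv:2105.01778.

[4] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. Proc. SODA 2024.

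[5] C. Cartis, N. I. M. Gould and Ph. L. Toint: On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J. Optim. *21* (2011), 1721–1739.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint: The evaluation complexity of finding high-order minimizers of nonconvex optimization. Proc. International Congress of Mathematicians 2022.

[7] D. Drusvyatskiy and C. Paquette: Efficiency of minimizing compositions of convex functions and smooth maps. Math. Programming *178* (2019), 503–558.

[8] O. Hinder and Y. Ye: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404.

[9] R. Johnson and T. Zhang: Accelerating stochastic gradient descent using predictive variance reduction. Proc. NIPS 2013.

[10] L. Lukšan: A compact variable metric algorithm for linearly constrained nonlinear minimax approximation. Kybernetika *21* (1985), 6, 405–427.

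[11] L. Lukšan, C. Matonoha and J. Vlček: Numerical solution of generalized minimax problems. Technical Report 1255, Institute of Computer Science, Prague 2018.

[12] Y. Nabou and I. Necoara: Efficiency of higher-order algorithms for minimizing composite functions. arXiv:2203.13367.

[13] A. S. Nemirovski and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York 1983.
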